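# Finitely Many Inexact Proximal Subproblems Suffice to Solve a Semialgebraic Monotone Inclusion Exactly

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study how fast a zero of a maximal monotone operator on $\mathbb R^n$ can be found from proximal subproblems with a fixed regularization parameter and a fixed relative error $\delta<1$. Suppose that the approximate solutions lie on the graph of the operator, as in the hybrid projection method of Solodov and Svaiter. We show that one deterministic method then finds an *exact* zero of every semialgebraic operator that has one, after *finitely many* subproblems, whatever the errors are. No error bound, smoothness or uniqueness is needed. The same holds for operators definable in any given countably generated o-minimal structure, such as the real exponential field. For semialgebraic operators with a global error bound of known modulus $a$, in fixed dimension, the number of subproblems can be bounded by a polynomial in the complexity of the graph times $\log(2+a)$. In contrast, if a fixed tolerance $\delta>0$ is expressed through the $\varepsilon$-enlargement, or through the distance to the exact proximal point, no deterministic method guarantees better than linear convergence, even for affine operators on the line. Only subproblems are counted. The work between them uses exact real computation and is not claimed to be efficient.

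**Keywords:** Maximal monotone operator, proximal point method, relative error, finite termination, semialgebraic set, oracle complexity.

## 1 Introduction

Let $T$ be a maximal monotone operator on $\mathbb R^n$. We are interested in the problem

$$\text{find } x\in\mathbb R^n \text{ such that } 0\in T(x), \tag{1}$$

whose solution set $Z$ is assumed nonempty throughout. At a point $x$, the proximal point method [18] solves the subproblem

$$0\in cT(y)+y-x, \tag{2}$$

where $c>0$. In practice (2) is solved approximately. Solodov and Svaiter [21] proposed to accept any pair $(y,v)$ with

$$v\in T(y),\qquad \|cv+y-x\|\le\delta\max\{c\|v\|,\|y-x\|\}, \tag{3}$$

where $\delta\in[0,1)$ is fixed, and to move to

$$x^+=x-\frac{\langle v,x-y\rangle}{\|v\|^2}\,v. \tag{4}$$

Two other relative criteria are in common use. The hybrid extragradient method [20] requires

$$v\in T^\varepsilon(y),\qquad \|cv+y-x\|^2+2c\varepsilon\le\delta^2\|y-x\|^2, \tag{5}$$

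where $v\in T^\varepsilon(y)$ means that $\langle v'-v,y'-y\rangle\ge-\varepsilon$ whenever $v'\in T(y')$ (see [2]). Rockafellar's criterion (B) in [18], taken with a constant tolerance, asks only for a point $y$ with

$$\|y-(I+cT)^{-1}x\|\le\delta\|y-x\|. \tag{6}$$

Rates of convergence are usually derived from the error bound

$$v\in T(y),\ \|v\|\le\tau\quad\Rightarrow\quad \operatorname{dist}(y,Z)\le a\|v\|, \tag{7}$$

where $a>0$ and $\tau\in(0,\infty]$ (see [18, 15]). For $Z$ a singleton and $\mu=a/\sqrt{a^2+c^2}$, Solodov and Svaiter [22] obtained the linear factor $\mu+\delta/(1-\delta)$ for the classical inexact method, and the smaller factor $(\mu+\delta)/(1+\mu\delta)$ for the hybrid extragradient method. They were responding to Rockafellar's question of which scheme is faster, and they pointed out that upper estimates alone cannot settle it. Behind that comparison lies a more basic question: *what is the best convergence that any method can extract from such subproblems, and does it depend on the error criterion?*

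The following is known about going beyond these estimates. For the exact relaxed method, the optimal linear factors were found in [11]. In finite dimensions, cutting planes reach a prescribed accuracy with a number of subproblems that is polylogarithmic in the accuracy; see [19] for a recent treatment. Superlinear convergence has been obtained by quasi-Newton techniques under differentiability assumptions [3, 12, 24], and by using generalized gradients under sharpness and semismoothness [4]. The exact proximal method terminates finitely under sharpness conditions, such as $0\in\operatorname{int}T(x^*)$ or weak sharp minima [18, 15, 8], and affine problems can be solved by interpolation. We know of no finite termination result for general nonlinear problems, or under (3) without such special structure.

To make the question precise, say that a *call* at $x$ returns an *answer* $(y,v)$ satisfying (3). The numbers $c$ and $\delta$ are fixed and known. Which answer is returned is outside our control, and may depend on the whole history. A *method* learns about $T$ only through calls, and we count the calls. We prove the following.

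* One method finds an exact solution of (1) in finitely many calls for every semialgebraic $T$. It is told neither the degrees nor the number of the polynomials describing $T$. There is such a method for every countably generated o-minimal structure (Theorem 1).
* If $T$ is semialgebraic and satisfies (7) with known constants, and either $\tau=\infty$ or a cube containing a solution is known, the number of calls has a bound independent of the errors (Theorem 2). Given such a cube, perturbing the answers by $\eta$ still permits accuracy $O(\eta^\beta)$, for some $\beta>0$, with a number of calls independent of $\eta$ (Theorem 3).
* Under (5) or (6) with $\delta>0$, no deterministic method guarantees better than linear convergence (Theorem 4).

Thus the residual $cv+y-x$ and the enlargement $\varepsilon$, which enter the estimate of [22] only through the common tolerance $\delta$, have entirely different costs.

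Theorem 1 cannot be proved by first identifying $T$. If $T=I$ on $\mathbb R^2$ and $\delta>0$, all calls can be answered with $y$ on finitely many fixed lines through the origin, and many semialgebraic monotone operators agree with $I$ on those lines. We use a different idea. The answers can be covered, as they arrive, by finitely many known sets that are almost monotone. If $(x,0)$ lies in such a set and $x\notin Z$, then by (3) the answer at $x$ cannot lie in the same set. So suitably placed calls eventually leave $v=0$ as the only possible answer.

In Section 2 we construct the covering. Section 3 proves finite termination, and Section 4 bounds the number of calls. Section 5 contains the lower bounds.

## 2 Covering the answers by almost monotone sets

Put
$$\gamma=\tfrac12(1-\delta)\min\{c,1/c\}\in(0,\tfrac12].$$
For $g=(y,v)\in\mathbb R^{2n}$ let $q(g)=\langle y,v\rangle$. By the Cauchy–Schwarz inequality,

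$$|q(g+h)-q(g)|\le\|g\|\|h\|+\tfrac12\|h\|^2. \tag{8}$$

A set $M\subset\mathbb R^{2n}$ is monotone if $q(g-g')\ge0$ for all $g,g'\in M$. We call it *almost monotone* if

$$q(g-g')\ge-\tfrac\gamma2\|g-g'\|^2\qquad\text{for all } g,g'\in M. \tag{9}$$

Fix an o-minimal expansion of the real field by at most countably many functions and relations. This is what we mean by a *countably generated* structure. *Definable* means definable in this structure, with arbitrary real parameters. An operator is definable if its graph is. The basic example is that of semialgebraic sets, which covers the optimality systems of linear, convex quadratic and semidefinite programs. Another is the real exponential field [25], which also covers entropic and logistic terms.

We use the following standard facts [6, Chapters 3, 4, 7].

* Sets described by first-order formulas in definable sets are definable.
* Finitely many definable sets admit an adapted cylindrical cell decomposition.
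* A definable map on an open subset of $\mathbb R^j$ is $C^1$ off a relatively closed definable set of dimension less than $j$.
* A definable subset of a definable $j$-dimensional manifold has dimension less than $j$ if its relative interior is empty.
* The dimension of the fibers of a definable family is a definable function. If all fibers over a base $B$ have dimension $d$, the total set has dimension $d+\dim B$.

A semialgebraic set has *complexity at most* $D\ge2$ if it is a Boolean combination of sign conditions on at most $D$ polynomials of degree at most $D$. The letter $C$ denotes constants depending only on $n$. When the number of variables is bounded in terms of $n$, a formula of bounded length in sets of complexity $D$ describes a set of complexity at most $D^C$. Likewise, a set of complexity $D$ has an adapted cylindrical decomposition into at most $D^C$ cells of complexity at most $D^C$ [1, Chapters 5, 11].

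It follows that a set of complexity $D$ and dimension at most $j$ lies in an algebraic set of dimension at most $j$ with equations of degree at most $D^C$. Indeed, its projection onto any $j+1$ coordinates has empty interior, so it lies in the zero set of the product of the nonzero polynomials describing that projection. These products are the required equations.

An *online rule* assigns a set to each term $g_k$ of a sequence, using only $g_1,\dots,g_k$. Our first lemma combines identification by enumeration [9] with a dimension count. Its algebraic case rests on the chain argument used in learning ideals from examples [23].

**Lemma 1** *For each $j$ there is an online rule assigning to $g_k\in\mathbb R^{2n}$ a definable set $X_k\ni g_k$ of dimension at most $j$, with the following property. If all $g_k$ lie in a definable set $G$ with $\dim G\le j$, then only finitely many different $X_k$ occur. In the semialgebraic case, if $G$ has complexity at most $D$, their number and complexities are at most $D^C$.*

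**Proof.** Consider first the semialgebraic case. Let $P_{k,d}$ be the space of polynomials of degree at most $d$ that vanish at $g_1,\dots,g_k$. Let $X_k$ be its common zero set, for the least $d$ for which this set has dimension at most $j$. Such a $d$ exists because finite sets are algebraic. By the observation above, $d\le D^C$ when the points lie in $G$.

For each $d$ the spaces $P_{k,d}$ decrease with $k$, so they take at most $\binom{2n+d}{2n}+1$ values. Each $X_k$ is the zero set of a sum of squares of degree at most $2d$. This gives both bounds.

In the general case, enumerate the families $(A_\theta)_{\theta\in\mathbb R^p}$ of subsets of $\mathbb R^{2n}$ that are definable without parameters and whose members have dimension at most $j$. There are countably many, and every definable set of dimension at most $j$ is a member of one of them. At time $k$, take the first family for which
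$$\Theta_k=\{\theta\mid g_1,\dots,g_k\in A_\theta\}$$
is nonempty, and put $d=\dim\Theta_k$. Let $l\le k$ be the first time at which this family and this dimension occurred together. Define
$$X_k=\{g\mid \dim\{\theta\in\Theta_l\mid g\in A_\theta\}=d\}.$$

Since $\Theta_k\subset\{\theta\in\Theta_l\mid g_k\in A_\theta\}$, we have $g_k\in X_k$. The set $\{(\theta,g)\mid\theta\in\Theta_l,\ g\in A_\theta\}$ has dimension at most $d+j$ and at least $d+\dim X_k$. Hence $\dim X_k\le j$.

If the points lie in $G$, the index of the chosen family is nondecreasing and bounded. Once it is constant, $\dim\Theta_k$ is nonincreasing. So $X_k$ is eventually constant. □

An *almost cover* of an open definable set $U\subset\mathbb R^j$ is a finite family of open definable subsets of $U$ that cover it up to a set of dimension less than $j$. The next lemma is Kurdyka's quasi-convex decomposition [13, 14]. We go through his argument because we need the bound on complexity.

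**Lemma 2** *For each $1\le j\le n$ there is $L_j\ge1$ such that every open definable $U\subset\mathbb R^j$ has an almost cover with the following property: any two points $p,p'$ of one member are joined within it by a piecewise $C^1$ curve of length at most $L_j\|p-p'\|$. If $U$ is semialgebraic of complexity at most $D$, the number and complexities of the members are at most $D^C$.*

**Proof.** For $j=1$ take intervals. Let $j\ge2$. Choose $\alpha>0$, depending only on $j$, such that for any $2j$ unit vectors $\nu_l$ there is a unit vector $e$ with $|\langle e,\nu_l\rangle|\ge2\alpha$ for all $l$. This is possible because $2j$ sufficiently thin equatorial strips have less area than the sphere.

Call a definable $C^1$ hypersurface *flat* if its unit normals are, up to sign, within $\alpha$ of a fixed unit vector. Call an open definable $W\subset\mathbb R^i$ *simple* if $\partial W$ is contained in the union of at most $2i$ flat hypersurfaces and a definable exceptional set of dimension at most $i-2$.

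We first show, by induction on $i\le j$, that open definable subsets of $\mathbb R^i$ have almost covers by simple sets. Intervals are simple. For $i\ge2$, cell decomposition gives an almost cover by bands

$$\{(b,s)\mid b\in B,\ f_-(b)<s<f_+(b)\}, \tag{10}$$

where $B\subset\mathbb R^{i-1}$ is open and each of $f_\pm$ is $C^1$ or identically infinite. Using a finite cover of the sphere by open caps of radius $\alpha$, cover $B$ by open definable sets over which the graphs of $f_\pm$ are flat. Almost cover these by simple sets $B'$. The boundary of the band over $B'$ lies in the union of the two graphs and $\partial B'\times\mathbb R$. So this band is simple.

It now suffices to treat a simple $W\subset\mathbb R^j$. Choose $e$ for the vectors attached to its flat hypersurfaces, and make $e$ the last coordinate direction. Each of these hypersurfaces is then locally the graph of a $C^1$ function whose gradient has norm at most $1/\alpha$.

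Take a cylindrical decomposition adapted to $W$, the hypersurfaces and the exceptional set. Over an open cell $B\subset\mathbb R^{j-1}$, merge adjacent cells of $W$. This expresses $W\cap(B\times\mathbb R)$ as a union of bands (10) in which the graph of each finite $f_\pm$ is a cell contained in $\partial W$. Such a cell has dimension $j-1$, so it lies in one of the flat hypersurfaces. Therefore the continuous functions $f_\pm$ are $C^1$, with $\|\nabla f_\pm\|\le1/\alpha$.

Apply the lemma in dimension $j-1$ to $B$, and restrict each band to the members of the resulting almost cover. Let $p=(b,s)$ and $p'=(b',s')$ lie in one restricted band. Join $b$ to $b'$ in its base by a curve of length at most $L_{j-1}\|b-b'\|$. Lift this curve, starting at $p$, to the graph of a fixed convex combination of $f_-$ and $f_+$. If only one of them is finite, use a vertical translate of it, and if neither is, use a constant.

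The lift stays in the band and has length $\ell\le(1+1/\alpha)L_{j-1}\|p-p'\|$. A vertical segment of length at most $\ell+\|p-p'\|$ joins its endpoint to $p'$. So we may take $L_j=1+2(1+1/\alpha)L_{j-1}$.

The construction has a number of rounds depending only on $j$. Each round applies to every current set a cell decomposition, or boundedly many formulas of bounded length. This gives the bounds in the semialgebraic case. □

**Lemma 3** *Let $X\subset\mathbb R^{2n}$ be definable, with $\dim X\le j$ and $1\le j\le n$. There is a finite family $\mathcal P(X)$ of closed definable almost monotone sets such that, for every definable monotone $G$, the part of $G\cap X$ not covered by $\mathcal P(X)$ has dimension less than $j$. If $X$ is semialgebraic of complexity at most $D$, the number and complexities of these sets are at most $(D/\gamma)^C$.*

**Proof.** Up to a set of dimension less than $j$, the set $X$ is a finite union of definable $j$-dimensional $C^1$ manifolds $Y$, obtained from its $j$-dimensional cells. Fix one of them. At a point $g$ interior to $G\cap Y$ relative to $Y$, the tangent space $T_gY$ is monotone, because its vectors are limits of multiples of chords of $G$. The other points of $G\cap Y$ form a set of dimension less than $j$. So it suffices to cover, up to such a set, the points of $Y$ with monotone tangent space. This task does not involve $G$.

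Let $\epsilon=\gamma/(4L_j)$. Choose at most $(1/\gamma)^C$ monotone $j$-dimensional subspaces $E$ such that every monotone $j$-dimensional subspace is, for one of them, the graph of a linear map $E\to E^\perp$ of norm less than $\epsilon$. A maximal suitably separated family in the Grassmannian will do. Let $Y_E$ be the open subset of $Y$ on which $T_gY$ is such a graph over $E$. The sets $Y_E$ cover the points in question.

The orthogonal projection $Y_E\to E$ is a local diffeomorphism. Its fibers are discrete and definable, hence finite. Take a cylindrical decomposition of $Y_E$ in which the coordinates of $E$ come first. Every $j$-dimensional cell is then the graph of a continuous map $f:U\to E^\perp$, with $U$ open in $E$. Such a graph is a continuous section of a local diffeomorphism, so $f$ is $C^1$ and $\|f'\|<\epsilon$.

Apply Lemma 2 to $U$. On each member of the almost cover, $f$ is Lipschitz with constant $L_j\epsilon=\gamma/4$. A chord of the corresponding graph therefore has the form $h+h'$, with $h\in E$, $h'\perp E$ and $\|h'\|\le\gamma\|h\|/4$. Since $q(h)\ge0$, (8) gives
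$$q(h+h')\ge-\left(\frac\gamma4+\frac{\gamma^2}{32}\right)\|h\|^2\ge-\frac\gamma2\|h+h'\|^2.$$
Let $\mathcal P(X)$ consist of the closures of all these graphs. The semialgebraic bounds follow from those for cell decomposition and from Lemma 2. □

**Proposition 1** *There is an online rule assigning to each $g_k\in\mathbb R^{2n}$ a closed definable almost monotone set containing it, with the following property. If all $g_k$ lie in a definable monotone set $G$, then only finitely many different sets are assigned. In the semialgebraic case, if $G$ has complexity at most $D$, their number is at most $(D/\gamma)^C$.*

**Proof.** The map $(y,v)\mapsto y+v$ is injective on a monotone set, so $\dim G\le n$. By induction on $j\le n$, we construct a rule $\mathcal R_j$ that has the stated property whenever $\dim G\le j$.

The rule $\mathcal R_0$ assigns $\{g_k\}$ to $g_k$. A definable set of dimension zero is finite, with at most $D^C$ points in the semialgebraic case.

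For $j\ge1$, the rule $\mathcal R_j$ computes $X_k$ by Lemma 1. If $g_k$ lies in a member of $\mathcal P(X_k)$, it assigns the first such member. Otherwise it passes $g_k$ to $\mathcal R_{j-1}$, which sees only the points passed to it, and assigns the set that $\mathcal R_{j-1}$ returns.

Suppose that all points lie in $G$ and $\dim G\le j$. Finitely many sets $X_k$ occur, and they contribute finitely many assigned sets. All points passed on lie in
$$G'=\bigcup_k\Big((G\cap X_k)\setminus\bigcup\mathcal P(X_k)\Big).$$
This is a finite union. So $G'$ is definable and monotone, and $\dim G'\le j-1$ by Lemma 3. The set $G'$ depends on the whole sequence, but this is harmless, since $\mathcal R_{j-1}$ does not need to know it. By induction, $\mathcal R_{j-1}$ assigns finitely many sets.

In the semialgebraic case, both the number of sets contributed by the $X_k$ and the complexity of $G'$ are at most $(D/\gamma)^C$. There are only $n$ induction steps, so the final bound has the same form. □

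We call the assigned sets *pieces*.

**Remark.** Pieces need not be contained in $G$, and their union need not contain $G$. They cover only the points that actually occur.

## 3 Finite convergence of an extended hybrid method

In this section we add trial calls to the hybrid projection method and show that one of them is made at an exact solution.

Define the *size* of an answer $g=(y,v)$ at $x$ by
$$\rho=\|g-(x,0)\|=\sqrt{\|y-x\|^2+\|v\|^2}.$$
Let $\sigma=\max\{c\|v\|,\|x-y\|\}$. By (3), the vectors $cv$ and $x-y$ differ by at most $\delta\sigma$, and the longer one has norm $\sigma$. Hence $\langle cv,x-y\rangle\ge(1-\delta)\sigma^2$. Since $2\sigma^2\ge c^2\|v\|^2+\|x-y\|^2$, monotonicity gives

$$\gamma\rho^2\le\langle v,x-y\rangle\le\langle v,x-z\rangle\qquad\text{for all } z\in Z. \tag{11}$$

In particular,

$$\rho\le\operatorname{dist}(x,Z)/\gamma. \tag{12}$$

By (11) and (12), the conditions $v=0$, $\rho=0$ and $x\in Z$ are equivalent. **The methods of Theorems 1 and 2 stop as soon as any call returns $v=0$.**

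Write $Q(x,r)=x+[-r,r]^n$. The following procedure takes such a cube $Q$ as input. A single copy of the rule of Proposition 1 is used for all its executions.

**Probe of $Q$.** Start with an empty list $\mathcal I$ of pieces.

1. Choose a minimizer $z$ over $Q$ of
$$\varphi_{\mathcal I}(z)=\max_{M\in\mathcal I}\operatorname{dist}((z,0),M),\qquad\varphi_\emptyset=0.$$
2. Make a call at $z$. Give the answer to the rule of Proposition 1, and let $M$ be the piece assigned to it.
3. If $M\in\mathcal I$, return $z$ and the size $\rho$ of this answer. Otherwise add $M$ to $\mathcal I$ and go to 1.

Here and elsewhere, ties are broken by any fixed rule. The loop resembles the one in [4], where each trial point either succeeds or enlarges a bundle of linearizations. If at most $m$ pieces are ever assigned, a probe makes at most $m+1$ calls.

**Lemma 4** *Suppose that $Q\cap Z\ne\emptyset$ and that the probe of $Q$ returns a size $\rho>0$. Then for every $w\in Q$ there is a piece $M$ with*

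$$\frac{\gamma\rho}4\le\operatorname{dist}((w,0),M)\le\frac{2\operatorname{diam}Q}{\gamma}. \tag{13}$$

**Proof.** Let $z$ be the returned point, $g$ its answer, and $M_0\in\mathcal I$ the piece assigned to $g$. By (11), $q(g-(z,0))\le-\gamma\rho^2$. Take any $g'\in M_0$ and write $\|g'-(z,0)\|=t\rho$. By (9) and (8),
$$-\frac\gamma2(1+t)^2\rho^2\le q(g-g')\le\left(-\gamma+t+\frac{t^2}2\right)\rho^2.$$
Equivalently, $\gamma/2\le(1+\gamma)(t+t^2/2)$. If $t\le\gamma/4$, the right-hand side is at most $\frac32\cdot\frac{17}{16}\cdot\frac\gamma4<\frac\gamma2$, which is impossible. Therefore $\operatorname{dist}((z,0),M_0)\ge\gamma\rho/4$.

Since $z$ minimizes $\varphi_{\mathcal I}$ over $Q$, we get $\varphi_{\mathcal I}(w)\ge\gamma\rho/4$. So some $M\in\mathcal I$ satisfies the first inequality in (13).

This $M$ contains the answer to a call at some $z'\in Q$. By (12), that answer has size at most $\operatorname{diam}Q/\gamma$. As $\|w-z'\|\le\operatorname{diam}Q$, the second inequality follows. □

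Fix a positive sequence $\{r_k\}$ in which every number $2^{-i}$, $i\ge0$, occurs infinitely often.

**Algorithm 1.** Choose any $x^1\in\mathbb R^n$. For $k=1,2,\dots$:

1. Make a call at $x^k$, and compute $x^{k+1}$ from it by (4).
2. Probe $Q(x^k,r_k)$, abandoning the probe if it has not returned after $k$ calls.

**Theorem 1** *Let $T$ be a maximal monotone operator on $\mathbb R^n$ that has a zero and is definable in the given countably generated o-minimal structure. Then, for every starting point and every choice of answers satisfying (3), Algorithm 1 stops after finitely many calls at an exact zero of $T$.*

**Proof.** Suppose that the algorithm never stops. We first recall from [21] why $\{x^k\}$ converges. Let $\rho_k$ be the size of the answer at $x^k$. Step (4) projects $x^k$ onto a halfspace containing $Z$, and by (11) it has length at least $\gamma\rho_k$. Hence
$$\|x^{k+1}-z\|^2\le\|x^k-z\|^2-\gamma^2\rho_k^2\qquad\text{for all } z\in Z.$$
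So the sequence is bounded and $\rho_k\to0$. The graph of $T$ is closed, so a cluster point $\bar x$ belongs to $Z$. Taking $z=\bar x$ shows that $x^k\to\bar x$.

All answers lie in the graph of $T$. By Proposition 1, the whole run produces a finite number $m$ of pieces. Therefore there is $\Delta>0$ such that the distance from $(\bar x,0)$ to each piece is either zero or greater than $\Delta$.

Choose $i$ with $4\sqrt n\,2^{-i}/\gamma\le\Delta$. Then choose $k>m$ with $r_k=2^{-i}$ and $\bar x\in Q(x^k,r_k)$. The probe of this cube is not abandoned, and it returns a size $\rho>0$. Lemma 4 with $w=\bar x$ gives a piece $M$ with
$$0<\operatorname{dist}((\bar x,0),M)\le\Delta.$$
This contradicts the choice of $\Delta$. □

**Remark.** The iterates $x^k$ are exactly those of [21]. They keep their convergence properties for every maximal monotone $T$, definable or not. In the semialgebraic case, the probes can be carried out by linear algebra and cylindrical algebraic decomposition, using exact arithmetic, comparisons and real roots of polynomials. For other structures we make no claim of effectivity.

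## 4 The number of subproblems under an error bound

Theorem 1 gives no bound on the number of calls, since $\Delta$ may depend on the errors. We now assume (7), the condition that yields the linear rates in [18, 15, 22], and obtain such a bound. Put $b=1+a$. For an answer of size $\rho$ at $x$, (7) gives

$$\rho\le\tau\quad\Rightarrow\quad\operatorname{dist}(x,Z)\le b\rho. \tag{14}$$

We will use the classical method of centers of gravity (see [17]).

**Lemma 5** *Let $K$ be a box with nonempty interior and diameter $L$ that meets $Z$, and let $s>0$. A point of $K$ with an answer of size at most $s$ can be found in at most $1+3n\log(1+L/(\gamma s))$ calls.*

**Proof.** Start with $K$. Call at the centroid $x$ of the current polytope. If the size $\rho$ exceeds $s$, intersect the polytope with $\{w\mid\langle v,x-w\rangle\ge0\}$ and repeat. By Grünbaum's inequality [10], each cut multiplies the volume by at most $1-1/e$.

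Fix $z\in K\cap Z$. If $\|w-z\|\le\gamma s$, then (11) gives $\langle v,x-w\rangle\ge\gamma\rho^2-\gamma s\rho>0$. So no cut removes a point of $z+\theta(K-z)$, where $\theta=\min\{1,\gamma s/L\}$. After $k$ cuts we therefore have $(1-1/e)^k\ge\theta^n$, and the bound follows. □

**Theorem 2** *Let $a$ and $\tau$ be known. If $\tau<\infty$, let a cube of diameter $R$ meeting $Z$ also be known. There is a deterministic method which, for every semialgebraic maximal monotone $T$ satisfying (7) and all answers satisfying (3), finds an exact zero in at most*

$$(D/\gamma)^C\log(2+a)+C\log(1+R/\tau) \tag{15}$$

*calls. Here $D$ bounds the complexity of the graph of $T$ and need not be known, and $C$ depends only on $n$. If $\tau=\infty$, the last term is absent and the starting point is arbitrary.*

**Proof.** We construct points $x^k$ and radii $r_k>0$ with

$$\operatorname{dist}(x^k,Z)\le r_k,\qquad 4\sqrt n\,r_k/\gamma\le\tau. \tag{16}$$

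If $\tau=\infty$, call at any $x^1$ and let $r_1$ be $b$ times the size of the answer. Otherwise put $r_1=\gamma\tau/(4\sqrt n)$, and obtain $x^1$ from Lemma 5 with $s=r_1/b$. In both cases (16) follows from (14), and the cost is within (15).

At stage $k$, probe $Q_k=Q(x^k,2r_k)$. Suppose that the probe returns $z^k$ and $\rho_k>0$. By (12) and (16),

$$\rho_k\le4\sqrt n\,r_k/\gamma\le\tau. \tag{17}$$

Put $t=b\rho_k$. We claim that the box $K_k=Q_k\cap Q(z^k,4t)$, which has nonempty interior, meets $Z$. By (14) and (16), there are $p,p'\in Z$ with $\|p-z^k\|\le t$ and $\|p'-x^k\|\le r_k$. The set $Z$ is convex, so it contains $p''=(r_kp+tp')/(r_k+t)$. The claim follows from
$$\|p''-x^k\|_\infty\le\frac{r_k(2r_k+t)+tr_k}{r_k+t}=2r_k,\qquad
\|p''-z^k\|_\infty\le\frac{r_kt+3tr_k}{r_k+t}\le4t.$$

Now set
$$r_{k+1}=\frac{\gamma^2\rho_k}{50\sqrt n},$$
and obtain $x^{k+1}\in K_k$ from Lemma 5 with $s=r_{k+1}/b$. This takes at most $1+3n\log(1+400nb^2/\gamma^3)$ calls. By (17), $r_{k+1}\le r_k/2$. Together with (14), this gives (16) for $k+1$.

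It remains to bound the number of stages. For each completed stage $k$, Lemma 4 with $w=x^{k+1}\in Q_k$ gives a piece $M_k$ with
$$\frac{\gamma\rho_k}4\le\operatorname{dist}((x^{k+1},0),M_k)\le\frac{8\sqrt n\,r_k}\gamma.$$
If stage $l>k$ is also completed, then
$$\begin{aligned}
\operatorname{dist}((x^{k+1},0),M_l)&\le\|x^{l+1}-x^{k+1}\|+8\sqrt n\,r_l/\gamma\\
&\le\sum_{i=k+1}^l2\sqrt n\,r_i+8\sqrt n\,r_{k+1}/\gamma\\
&\le10\sqrt n\,r_{k+1}/\gamma=\gamma\rho_k/5.
\end{aligned}$$
Hence $M_l\ne M_k$.

By Proposition 1, the number $m$ of pieces is at most $(D/\gamma)^C$. So at most $m$ stages are completed, and a zero is found by stage $m+1$. Each stage costs at most $m+2+3n\log(1+400nb^2/\gamma^3)$ calls, which gives (15). □

The construction uses exact algebraic relations among the answers, so one might suspect that the conclusion disappears under rounding. It does not. Call $(y,v)$ an *$\eta$-answer* at $x$ if

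$$\operatorname{dist}((y,v),\operatorname{gph}T)\le\eta,\qquad\|cv+y-x\|\le\delta\max\{c\|v\|,\|y-x\|\}+\eta. \tag{18}$$

This includes every pair satisfying (5) with $2\varepsilon\le\eta^2$. Indeed, by Minty's theorem [16] there is $(y',v')\in\operatorname{gph}T$ with $y'+v'=y+v$, and then $\|y'-y\|^2=\|v'-v\|^2\le\varepsilon$.

**Theorem 3** *Fix $n,c,\delta,D,a,\tau$ and a cube $Q_0$ of diameter $R$. There are an integer $N$ bounded as in (15), and constants $A,\beta>0$ depending only on these data, with the following property. For each $\eta\in(0,1]$, some deterministic method makes $N$ calls and outputs $\hat x$ with*
$$\operatorname{dist}(\hat x,Z)\le A\eta^\beta.$$
*This holds for all $\eta$-answers and every semialgebraic maximal monotone $T$ of complexity at most $D$ that satisfies (7) and has a zero in $Q_0$.*

**Proof.** We first embed these operators in a compact class. For each of them, every coordinate $J_i$ of $J=(I+T)^{-1}$ satisfies an identity $P_i(x,J_i(x))=0$, with $P_i\ne0$ of degree at most $d=D^C$. Let $\mathcal T$ be the class of all maximal monotone operators that satisfy identities of this degree, have a zero in $Q_0$, and satisfy (7) for $\|v\|<\tau$.

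Every $T\in\mathcal T$ is semialgebraic of complexity at most $d^C$. To see this, take a cylindrical decomposition adapted to $\{P_i=0\}$. Over an open cell of $\mathbb R^n$, this zero set consists of finitely many disjoint continuous graphs, and the continuous function $J_i$ follows one of them. The graph of $J_i$ is the closure of the union of these graphs.

Consequently, $\mathcal T$ is parametrized semialgebraically by the coefficients in finitely many formulas. Moreover, Theorem 2, with $\tau/2$ in place of $\tau$, applies to all of $\mathcal T$ with a common bound $N$ of the form (15).

The class $\mathcal T$ is sequentially compact for locally uniform convergence of resolvents. Indeed, the resolvents are firmly nonexpansive and have fixed points in $Q_0$, so the Arzelà–Ascoli theorem applies. The identities pass to the limit after the coefficients of $P_i$ are normalized. The error bound passes to the limit because limits of zeros are zeros.

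If $T_l\to T$ in $\mathcal T$ and $0\in T(z)$, there are points of $\operatorname{gph}T_l$ tending to $(z,0)$. The common error bound gives $\operatorname{dist}(z,T_l^{-1}(0))\to0$. Thus $\operatorname{dist}(\hat x,T^{-1}(0))$ is upper semicontinuous in $T$.

Also, for fixed $x$, the $\eta$-answers with $\eta\le1$ and $T\in\mathcal T$ form a bounded set. The graph point $(y',v')$ nearest to such an answer satisfies (3) up to an additive constant $A_0$ depending only on $c$. The derivation of (11) then gives
$$(1-\delta)\max\{c\|v'\|,\|y'-x\|\}\le\operatorname{dist}(x,Z)+A_0.$$

Now let $h_k=(x_1,g_1,\dots,x_k,g_k)$ denote a history of $k$ calls, and let $\eta\in[0,1]$. Say that $T\in\mathcal T$ is compatible with $(\eta,h_k)$ if each $g_i$ is an $\eta$-answer at $x_i$ for $T$. This is a closed condition on $(T,\eta,h_k)$. With $\sup\emptyset=0$, define
$$e_N(\eta,h_N)=\inf_{\hat x}\ \sup_{T\text{ compatible}}\operatorname{dist}(\hat x,T^{-1}(0)),$$
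$$e_k(\eta,h_k)=\inf_x\sup_g\,e_{k+1}(\eta,h_k,x,g),\qquad k=N-1,\dots,0.$$

These functions take values in $[0,R]$ and are semialgebraic. They are also upper semicontinuous, by backward induction. Each supremum preserves upper semicontinuity by the compactness and boundedness just shown, and so does every infimum.

Theorem 2 gives $e_0(0)=0$. Hence $e_0(\eta)\to0$ as $\eta\downarrow0$. A bounded semialgebraic function on $[0,1]$ with this property is at most $A'\eta^\beta$ for some $A'>0$ and $\beta\in(0,1]$, by its Puiseux expansion at zero. Choose each call, and the output, within $\eta/(N+1)$ of the corresponding infimum. The resulting error is at most $(A'+1)\eta^\beta$. □

## 5 Lower bounds

We now compare (3) with the other two criteria. Throughout this section $n=1$. We take $c=1$, since other values reduce to this one by scaling $T$.

**Theorem 4** *Let $\delta\in(0,1)$. For every deterministic method there are $z\in[0,1]$ and answers for $T(y)=y-z$, satisfying both (5) and (6), such that the point $x_k$ of the $k$-th call satisfies*
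$$|x_k-z|\ge(\delta/4)^k\qquad\text{for all }k.$$
*Moreover, the first $k$ answers are valid for an interval of values of $z$ of length $(\delta/4)^k$.*

**Proof.** For this operator, $(I+T)^{-1}x=(x+z)/2$, and $v\in T^\varepsilon(y)$ if and only if $(v-y+z)^2\le4\varepsilon$. Therefore $y=x-v$ and $\varepsilon=\delta^2v^2/2$ satisfy (5) and (6) whenever

$$|2v-x+z|\le\delta|v|. \tag{19}$$

Let $I_0=[0,1]$. Given $x_k$ and an interval $I_{k-1}$ of length $\ell$, let $z_k$ be an endpoint of $I_{k-1}$ farthest from $x_k$. Answer with $v=(x_k-z_k)/2$, so that $|v|\ge\ell/4$. Let $I_k$ be the closed subinterval of $I_{k-1}$ with endpoint $z_k$ and length $\delta\ell/4$.

Every $z\in I_k$ satisfies (19), and also $|x_k-z|\ge\ell/4\ge(\delta/4)^k$. Take $z\in\bigcap_kI_k$. □

The last result shows that the bound in Theorem 2 must grow with $a$ and with $D$, and that countability cannot be dropped from Theorem 1. Recall that the globally subanalytic sets form an o-minimal structure, generated by all restricted analytic functions [7].

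**Theorem 5** *Let the subproblems be solved exactly. For every deterministic method there are maximal monotone operators satisfying (7) with $\tau=\infty$ as follows.*

*(i) For each $a\ge1$, a semialgebraic operator of complexity at most $3$ and modulus $a$, for which none of the first $\lfloor\log_2a\rfloor$ calls is at a zero.*

*(ii) For each integer $D\ge5$, a semialgebraic operator of complexity at most $D$ and modulus $3$, for which none of the first $D$ calls is at a zero.*

*(iii) A globally subanalytic operator of modulus $3$, for which no call is at a zero.*

**Proof.** (i) For $z\in(-1,1)$ let $T(y)=(y+\operatorname{Sign}(y-z))/a$, where $\operatorname{Sign}(0)=[-1,1]$. Its only zero is $z$, and (7) holds. For a call at $x$, put $u=ax/(1+a)$. If $|z-u|>1/a$, the answer has $v\ne0$, and it depends on $z$ only through the sign of $z-u$.

So if an open interval of length $\ell>2/a$ is compatible with the earlier answers, we can keep an open interval of length at least $\ell/2-1/a$ compatible. After $k$ calls the length is at least $2^{1-k}(1+1/a)-2/a$, which is positive when $2^k\le a$.

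(ii) and (iii) Let $\pi$ be the projection onto $[-1,1]$. Suppose that $|p|,|p'|\le1/4$ on this interval, and put $J_p(x)=x/2+p(\pi(x))$. The slopes of $J_p$ lie in $[1/4,3/4]$, so those of $T_p=J_p^{-1}-I$ lie in $[1/3,3]$. Thus $T_p$ is maximal monotone and satisfies (7) with $a=3$. Its zero is the fixed point of $J_p$, and lies in $[-1/2,1/2]$.

Start with $p_0=0$. If the point $x_k$ of the $k$-th call is not fixed by $J_{p_{k-1}}$, let $p_k=p_{k-1}$. Otherwise let
$$p_k(x)=p_{k-1}(x)+t_k\prod_{i<k}(x-\pi(x_i)),$$
with $t_k\ne0$ so small that the added term has modulus at most $2^{-k-2}$ on the complex disc $|x|\le2$. Answer according to $J_{p_k}$. By Cauchy's estimate, $|p_k|,|p_k'|\le1/4$ on $[-1,1]$.

The correction preserves all earlier answers. When it is made, $|x_k|\le1/2$, and $x_k$ differs from the earlier points, since by induction they are not fixed points. Hence the product is nonzero at $x_k$, and $x_k$ is not fixed by $J_{p_k}$.

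The operator $T_{p_D}$ proves (ii). The polynomials $p_k$ converge to a function $p$ analytic on $|x|<2$, and $T_p$ proves (iii). □

## 6 Concluding remarks

For semialgebraic problems in finite dimensions, linear convergence is not a limitation imposed by a fixed regularization parameter or a fixed relative error. What matters is whether the approximate solution is a point of the graph. If it is, finitely many subproblems give an exact zero, even with $\delta$ close to one. If only (5) or (6) is guaranteed, with $\delta>0$, a linear lower bound holds already for affine operators on the line.

These results concern the information contained in the subproblems. The auxiliary decompositions are expensive, and we do not propose Algorithm 1 for computation as it stands. We have not estimated the exponent $C$ in (15) or the constants in Theorem 3. We also do not know whether, without (7), the number of calls for a given semialgebraic operator and starting point can be bounded independently of the errors. Since the probe uses only property (9) of the pieces, a cheaper covering rule for a particular class of problems could be substituted without changing the termination proofs.

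## References

[1] S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, second edition, 2006.

[2] R.S. Burachik, A.N. Iusem, and B.F. Svaiter. Enlargement of monotone operators with applications to variational inequalities. *Set-Valued Analysis*, 5:159–180, 1997.

[3] J.V. Burke and M. Qian. A variable metric proximal point algorithm for monotone operators. *SIAM Journal on Control and Optimization*, 37:353–375, 1998.

[4] V. Charisopoulos and D. Davis. A superlinearly convergent subgradient method for sharp semismooth problems, 2022. arXiv:2201.04611.

[5] J. Denef and L. van den Dries. $p$-adic and real subanalytic sets. *Annals of Mathematics*, 128:79–138, 1988.

[6] L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

[7] L. van den Dries. A generalization of the Tarski–Seidenberg theorem, and some nondefinability results. *Bulletin of the American Mathematical Society*, 15:189–193, 1986. See also [5].

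[8] M.C. Ferris. Finite termination of the proximal point algorithm. *Mathematical Programming*, 50:359–366, 1991.

[9] E.M. Gold. Language identification in the limit. *Information and Control*, 10:447–474, 1967.

[10] B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics*, 10:1257–1261, 1960.

[11] G. Gu and J. Yang. On the optimal linear convergence factor of the relaxed proximal point algorithm for monotone inclusion problems, 2019. arXiv:1905.04537.

[12] R. Jiang and A. Mokhtari. Online learning guided quasi-Newton methods with global non-asymptotic convergence, 2024. arXiv:2410.02626.

[13] K. Kurdyka. On a subanalytic stratification satisfying a Whitney property with exponent 1. In *Real Algebraic Geometry*, Lecture Notes in Mathematics 1524, pages 316–322. Springer, 1992.

[14] K. Kurdyka and A. Parusiński. Quasi-convex decomposition in o-minimal structures. Application to the gradient conjecture. *Advanced Studies in Pure Mathematics*, 43:137–177, 2006.

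[15] F.J. Luque. Asymptotic convergence analysis of the proximal point algorithm. *SIAM Journal on Control and Optimization*, 22:277–293, 1984.

[16] G.J. Minty. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 29:341–346, 1962.

[17] A.S. Nemirovsky and D.B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[18] R.T. Rockafellar. Monotone operators and the proximal point algorithm. *SIAM Journal on Control and Optimization*, 14:877–898, 1976.

[19] A. Soleymani, G. Farina, and P. Jaillet. Resolvent ellipsoid for Minty set inclusions, 2026. arXiv:2611.11691.

[20] M.V. Solodov and B.F. Svaiter. A hybrid approximate extragradient–proximal point algorithm using the enlargement of a maximal monotone operator. *Set-Valued Analysis*, 7:323–345, 1999.

[21] M.V. Solodov and B.F. Svaiter. A hybrid projection–proximal point algorithm. *Journal of Convex Analysis*, 6:59–70, 1999.

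[22] M.V. Solodov and B.F. Svaiter. A comparison of rates of convergence of two inexact proximal point algorithms. In G. Di Pillo and F. Giannessi, editors, *Nonlinear Optimization and Related Topics*, Applied Optimization 36, pages 415–427. Kluwer Academic Publishers, 2000.

[23] F. Stephan and Y. Ventsov. Learning algebraic structures from text. *Theoretical Computer Science*, 268:221–273, 2001.

[24] A. Themelis and P. Patrinos. SuperMann: a superlinearly convergent algorithm for finding fixed points of nonexpansive operators, 2016. arXiv:1609.06955.

[25] A.J. Wilkie. Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function. *Journal of the American Mathematical Society*, 9:1051–1094, 1996.
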